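# Exact Correlated Equilibrium in Compact Games: A Proof by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Leyton-Brown [2010], building on the Ellipsoid Against Hope algorithm of Papadimitriou and Roughgarden [2008], proved that an exact rational correlated equilibrium can be computed in polynomial time for every game representation with polynomial type and the polynomial expectation property. We give a short, self-contained proof of their theorem, under the same assumptions and with the same bound on the support. The only algorithmic result we cite is that Gaussian elimination takes polynomial time. The proof uses no ellipsoid method, linear programming solver, duality theorem or perturbation argument. We keep Jiang and Leyton-Brown's oracle, which we prove in full, and use it to increase a determinant by a rounded form of an update due to Yamnitsky and Levin [1982]. Once the determinant is large, the weights accumulated along the way yield an exact equilibrium by Carathéodory's elimination procedure.

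## 1 Introduction

Our subject is the computation of one correlated equilibrium (CE) [Aumann, 1974] of a finite game that is given compactly, for instance as a graphical, polymatrix or congestion game. A CE is a distribution over pure strategy profiles that satisfies a short list of linear incentive constraints. The obstacle is the number of unknowns: there is one for each profile, and hence possibly exponentially many.

Papadimitriou and Roughgarden [2008] attacked this problem by running the ellipsoid method on a dual program known to be infeasible. Their approach applies to representations with *polynomial type* and the *polynomial expectation property*, both defined in Section 2. Stein, Parrilo and Ozdaglar [2010] showed that its output need not be exact. Jiang and Leyton-Brown [2010, Theorem 4.5] then obtained an exact CE of small support, by making the separation oracle return pure profiles. This is the theorem we reprove.

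### 1.1 Existing proofs and related methods

The proofs of this theorem that we know of share one outline. They run the ellipsoid method, argue that the cuts it generates form an infeasible program, pass to the dual of that program, and solve it with a linear programming algorithm. Farina and Pipis [2024] gave a clean general form of this argument, which was extended by Daskalakis *et al.* [2024] and, for approximate solutions, by Daskalakis, Farina and Zhang [2026]. One can compress the argument by quoting a general theorem on exact dual solutions in the oracle model [Grötschel *et al.*, 1988, Section 6.5; Dadush *et al.*, 2026], but the quoted theorem then does most of the work.

The closest antecedent of our method is the simplices method of Yamnitsky and Levin [1982], presented algebraically by Levin [2021]. It maintains nonnegative combinations of constraints and measures progress by a determinant. Bartels [1995] showed that its numbers can grow exponentially long in exact arithmetic, repaired this by rounding, and noted that the method can replace the ellipsoid method in most applications. The idea of reading dual information directly from a cutting-plane run appears in Burrell and Todd [1985]. Dadush, Végh and Zambelli [2026] developed it into a general way of turning approximate certificates into exact ones without solving a second program.

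### 1.2 Our results

We prove the full theorem from three elementary lemmas. Let $d$ be the number of incentive constraints. We seek a nonnegative linear dependence among certain integer vectors in $\mathbb{R}^d$, called generators. To find one, we maintain a decomposition of the all-ones vector,

$$\mathbf{1}=a_1+\dots+a_d,$$

in which each $a_i$ is an explicit nonnegative combination of generators.

1. Every closed half-space bounded by a hyperplane through the origin contains a generator that we can find (Lemma 4.1).
2. Such a generator lets us increase $\det(a_1,\dots,a_d)$ by a factor of at least $1+1/(16d^2)$ while keeping the sum fixed (Lemma 4.2). The weights on the generators must therefore become exponentially large.
3. Cramer's rule forbids such large weights on independent generators. Eliminating dependences one at a time must therefore expose a nonnegative one (Lemma 4.3).

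The ingredients have known sources. Lemma 4.1 is Jiang and Leyton-Brown's oracle. It derandomizes that of Papadimitriou and Roughgarden, which comes from the existence proofs of Hart and Schmeidler [1989] and Nau and McCardle [1990]. Lemma 4.2 is a rounded Yamnitsky–Levin step, and Lemma 4.3 adapts the usual proof of Carathéodory's theorem.

Our contribution is an arrangement of these ingredients that needs nothing else. Merely substituting simplices for ellipsoids would leave the infeasibility argument, the dualization and the second linear program in place. We remove all three by working with the weights themselves. We also round *upward, in the basis* $a_1,\dots,a_d$. The rounding error is then itself a nonnegative combination of generators, so the invariants hold exactly and there is no accumulated error to analyze.

Section 2 fixes notation, and Section 3 reviews the earlier proof for comparison. Section 4 contains our entire proof, and Section 5 concludes.

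## 2 Preliminaries

A game has players $p=1,\dots,n$ with finite action sets $S_p$. Let $S=\prod_p S_p$, and let $u^p_s$ be the utility of player $p$ at the pure profile $s\in S$. A *product distribution* on $S$ has the form $x_s=\prod_p x^p_{s_p}$ and is specified by the mixed strategies $x^p$. The *size* of a rational object is the length of its binary encoding. We make the same two assumptions on the representation as Jiang and Leyton-Brown.

- *Polynomial type:* $n$ and every $|S_p|$ are polynomially bounded in the size of the game.
- *Polynomial expectation property:* a given subroutine computes any player's expected utility under any rational product distribution, in time polynomial in the sizes of the game and the mixed strategies.

Like them, we take utilities to be nonnegative integers. Remark 4.5 covers rational utilities. Fix an integer $u\ge1$ of polynomial size that bounds all utilities. For example, $u=2^T$ will do, where $T$ is the subroutine's time bound on pure profiles.

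Let $U$ be the matrix with a row for each triple $(p,i,j)$, where $i\ne j$ are actions of $p$, and a column $U_s$ for each $s\in S$. The $(p,i,j)$ entry of $U_s$ is $u^p_s-u^p_{(j,s_{-p})}$ if $s_p=i$, and $0$ otherwise. Thus $U$ has integer entries in $[-u,u]$, and its number of rows is

$$d=\sum_p |S_p|(|S_p|-1).$$

If $d=0$, there is only one profile and nothing to prove. Since $d$ is even, we may assume $d\ge2$.

**Definition 2.1.** *A* correlated equilibrium *is a probability distribution $x$ on $S$ such that $Ux\ge0$.*

The *support* of a vector is the set of its nonzero coordinates. We output a CE by listing its support and the corresponding probabilities.

We control the sizes of numbers with two standard facts.

**Fact 2.2.**

*(a) In polynomial time, Gaussian elimination solves a nonsingular rational linear system, and finds a nonzero kernel vector of a rational matrix whenever one exists* [Edmonds, 1967].

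*(b) The product of a list of rational matrices has size polynomial in the total size of the list.*

For (b), clear the denominators of each factor and recall that the maximum absolute row sum is submultiplicative.

## 3 The Ellipsoid Against Hope Proof

Nothing in this section is used later. Jiang and Leyton-Brown start from the infeasible system $U^Ty\le-\mathbf{1}$, $y\ge0$, and build an oracle that finds a violated constraint at any query point. The rest of their proof has five steps.

1. Run a finite-precision ellipsoid method with this oracle until the volume is tiny.
2. Invoke bounds on balls contained in rational polyhedra, to conclude that the generated constraints define a set with empty interior.
3. Perturb those constraints to obtain an infeasible system.
4. Apply linear programming duality, to conclude that the generated profiles support a CE.
5. Find that CE by a second run of the ellipsoid method, and recover a basic solution to bound its support.

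Steps 1, 2, 4 and 5 each rest on cited results from the theory of linear programming. Below, Lemmas 4.2 and 4.3 replace all five steps, together with the results they cite.

## 4 Our Algorithm

The *generators* are the vectors $-U_s$ for $s\in S$, together with the unit vectors $e_1,\dots,e_d$, which serve as slack variables. Each $-U_s$ is stored with its profile $s$. Up to normalization, a CE is a nontrivial nonnegative combination of generators that equals zero.

### 4.1 The Oracle

**Lemma 4.1.** *Given a game satisfying the assumptions of Section 2 and any $y\in\mathbb{Q}^d$, we can find in polynomial time a generator $g$ with $y^Tg\le0$.*

*Proof.* If some coordinate $y_r$ is negative, return $e_r$. So assume $y\ge0$, and write its coordinates as $y^p_{ij}$. For a product distribution $x$, let $v^p_i$ be the expected utility of $p$ when she plays $i$ and the others follow $x$. The $(p,i,j)$ entry of $Ux$ is $x^p_i(v^p_i-v^p_j)$. Hence $Ux$ is computable in polynomial time, and

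$$y^TUx=\sum_p\sum_{i\in S_p}v^p_i\Big(x^p_i\sum_{j\ne i}y^p_{ij}-\sum_{j\ne i}x^p_j\,y^p_{ji}\Big).\tag{1}$$

We first make every bracket vanish. For each $p$, consider the square homogeneous system

$$z_i\sum_{j\ne i}y^p_{ij}=\sum_{j\ne i}z_j\,y^p_{ji}\qquad(i\in S_p).$$

Its equations sum to an identity, so it has a nonzero solution $z$, which we find by Gaussian elimination. The triangle inequality gives $|z_i|\sum_{j\ne i}y^p_{ij}\le\sum_{j\ne i}|z_j|\,y^p_{ji}$. The two sides have the same sum over $i$, so equality holds for every $i$. Setting $x^p_i=|z_i|/\sum_j|z_j|$ therefore makes (1) zero.

Now take the players in turn. The value $y^TUx$ is a weighted average of the values obtained by replacing $x^p$ with each pure action of $p$. Replace $x^p$ with the action giving the largest value, which does not decrease $y^TUx$. We end at a pure profile $s$ with $y^TU_s\ge0$, and return $-U_s$. □

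### 4.2 Increasing the Determinant

The next lemma replaces a matrix $A$ by $AM$. The new columns have the same sum as the old ones, and are nonnegative combinations of the old columns and one further vector $g$.

**Lemma 4.2.** *Let $A\in\mathbb{Q}^{d\times d}$ be invertible, with $d\ge2$, and let $g\in\mathbb{Q}^d$ be nonzero with $\mathbf{1}^TA^{-1}g\le0$. We can find in polynomial time a $d\times d$ matrix $M$ and a nonnegative $(d+1)\times d$ matrix $R$ such that*

1. *$M\mathbf{1}=\mathbf{1}$, and the entries of $M$ are integer multiples of $1/(8d^3)$ in $[-2,2]$;*
2. *$AM=[A\;\,g]\,R$;*
3. *$\det M\ge1+1/(16d^2)$.*

*Proof.* Let $a_1,\dots,a_d$ be the columns of $A$, and put $\delta=1/(4d^2)$. The vector $h=A^{-1}g$ is nonzero and satisfies $\sum_ih_i\le0$. Let $h_k$ be a largest coordinate. Then $\sum_{i\ne k}h_i<0$. Indeed, otherwise $h_k\le0$, so the other coordinates are nonpositive with nonnegative sum. They would all vanish, and so would the maximum $h_k$.

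We can therefore choose $\theta>0$ so that $\gamma=\theta h$ satisfies

$$\theta g=\sum_i\gamma_ia_i,\qquad\sum_{i\ne k}\gamma_i=-\delta,\qquad\gamma_i\le\gamma_k\le\delta\quad\text{for all }i.$$

The last inequality holds because $\sum_i\gamma_i\le0$. These relations also give $\gamma_i\ge-d\delta$. For $i\ne k$, round $\gamma_i$ up to the nearest integer multiple $c_i$ of $\delta/(2d)=1/(8d^3)$. Since $\delta$ is itself such a multiple,

$$-d\delta\le\gamma_i\le c_i\le\delta,\qquad\sum_{i\ne k}c_i\le-\delta/2.\tag{2}$$

The update transfers $c_ia_i$ from column $i$ to column $k$. That is, define $M$ by

$$Me_i=(1-c_i)e_i\quad(i\ne k),\qquad Me_k=e_k+\sum_{i\ne k}c_ie_i.$$

Property 1 is immediate. For property 2, the columns of $AM$ are $(1-c_i)a_i$ for $i\ne k$, and

$$a_k+\sum_{i\ne k}c_ia_i=(1-\gamma_k)a_k+\sum_{i\ne k}(c_i-\gamma_i)a_i+\theta g.$$

The coefficients $1-c_i$, $1-\gamma_k$, $c_i-\gamma_i$ and $\theta$ are nonnegative, and they define $R$.

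For property 3, note that $\delta-c_i\ge0$, and hence $1-c_i\ge(1-\delta)(1+\delta-c_i)$. Expanding the determinant along row $k$, and then using Bernoulli's inequality and (2), we get

$$\begin{aligned}
\det M=\prod_{i\ne k}(1-c_i)&\ge(1-\delta)^{d-1}\Big(1+\sum_{i\ne k}(\delta-c_i)\Big)\\
&\ge\big(1-(d-1)\delta\big)\big(1+(d-\tfrac12)\delta\big)\\
&\ge1+\delta/2-d^2\delta^2=1+1/(16d^2).\qquad\square
\end{aligned}$$

### 4.3 From Large Weights to an Exact Equilibrium

**Lemma 4.3.** *Let $G$ be a matrix with $d$ rows and integer entries in $[-u,u]$. Given a rational $w\ge0$ with $Gw=\mathbf{1}$ and $\sum_jw_j>(du)^d$, we can find in polynomial time a nonzero rational $z\ge0$ with $Gz=0$ and support size at most $d+1$.*

*Proof.* The columns in the support of $w$ are linearly dependent. Otherwise there are $r\le d$ of them, and they contain a nonsingular $r\times r$ integer submatrix. Cramer's rule then gives $w_j\le r!\,u^r$ for each $j$, so $\sum_jw_j\le d\cdot d!\,u^d\le(du)^d$, a contradiction.

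Take $d+1$ of these columns, or all of them if there are fewer. Find a nonzero $z$ supported on them with $Gz=0$, and choose its sign so that $\sum_jz_j\ge0$. If $z\ge0$, we are done. Otherwise, among the indices with $z_j<0$, choose $j$ minimizing $w_j/|z_j|$, and replace $w$ by

$$w+\frac{w_j}{|z_j|}\,z=\Big(I+\frac{z\,e_j^T}{|z_j|}\Big)w.\tag{3}$$

The new vector satisfies all the hypotheses and has strictly smaller support. Repeating, we finish within as many rounds as $G$ has columns. Each $z$ is computed from a submatrix of $G$ alone, so the matrices in (3) have polynomial size. By Fact 2.2(b), so does every $w$. □

We now combine the three lemmas. The columns of $G$ are the generators collected so far, and $W$ records how the columns of $A$ are built from them.

---

**Algorithm 1.** Exact CE for a representation with polynomial type and the polynomial expectation property.

1. Set each of $A$, $G$ and $W$ to the $d\times d$ identity matrix.

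2. While the entries of $W$ sum to at most $(du)^d$:

   (a) Solve $A^Ty=\mathbf{1}$, and use Lemma 4.1 to find a generator $g$ with $y^Tg\le0$. If $g=0$, output its profile with probability one and stop.

   (b) Obtain $M$ and $R$ from Lemma 4.2, and set
   $$A\leftarrow AM,\qquad G\leftarrow[G\;\,g],\qquad W\leftarrow\begin{pmatrix}W&0\\0&1\end{pmatrix}R.$$

3. Apply Lemma 4.3 to $G$ and $w=W\mathbf{1}$, obtaining $z$.

4. Let $x_s$ be the total weight that $z$ puts on columns stored with profile $s$. Output $x/\sum_sx_s$.

---

**Theorem 4.4.** *For every game representation with polynomial type and the polynomial expectation property, Algorithm 1 runs in polynomial time and returns an exact rational CE supported on at most $1+\sum_p|S_p|(|S_p|-1)$ pure profiles.*

*Proof.* We start with correctness. After $t$ iterations of Step 2,

$$A=GW,\qquad W\ge0,\qquad A\mathbf{1}=\mathbf{1},\qquad\det A\ge\Big(1+\frac1{16d^2}\Big)^t.\tag{4}$$

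This follows by induction from Lemma 4.2, which applies because $\mathbf{1}^TA^{-1}g=y^Tg\le0$.

If the algorithm stops in Step 2(a), its profile has $U_s=0$ and is a CE. If it reaches Step 3, then $Gw=A\mathbf{1}=\mathbf{1}$ and $\sum_jw_j>(du)^d$, so Lemma 4.3 applies. The equation $Gz=0$ reads $Ux=\sigma$, where $\sigma\ge0$ collects the weights on the slack generators $e_r$. If $x$ were zero, then $\sigma$ and hence $z$ would be zero too. So $x$ can be normalized, and the result is a rational CE with support size at most $d+1$.

Next we count iterations. Whenever the loop condition holds, the entries of $A=GW$ have absolute value at most $u(du)^d$. By (4),

$$2^{t/(16d^2)}\le\det A\le d!\,\big(u(du)^d\big)^d\le(du)^{d(d+1)}.$$

Thus there are $O(d^4\log(du))$ iterations, which is polynomial in the size of the game.

Finally, we bound the sizes of the numbers. At all times $A$ is a product of polynomially many matrices $M$, whose entries have $O(\log d)$ bits. By Fact 2.2(b), one polynomial bounds the size of $A$ throughout the run. Each $g$ has integer entries in $[-u,u]$. Each $y$ and $R$ is computed in polynomial time from $A$ and $g$ alone, so these also have uniformly polynomial size. The matrix $W$ is a product of the matrices $R$, each padded with an identity block, so Fact 2.2(b) bounds its size as well. Every step therefore takes polynomial time. □

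**Remark 4.5.** For arbitrary rational utilities, use the generator $-q_sU_s$ in place of $-U_s$, where $q_s>0$ is the product of the denominators in $U_s$. The subroutine's time bound gives a polynomial-size bound $u$ on the absolute values of the entries of these integer vectors. In Step 4, multiply $x_s$ by $q_s$ before normalizing. The proof is otherwise unchanged.

## 5 Conclusion

We have reproved that an exact CE of small support can be found in polynomial time under polynomial type and the polynomial expectation property. Apart from the oracle, the argument consists of one determinant inequality and one application of Cramer's rule. It does not presuppose that a CE exists, and a single elimination procedure delivers both exactness and the support bound.

Some ingredient able to solve matrix games is unavoidable, because the marginals of a CE of a two-player constant-sum game are optimal strategies. Earlier proofs import that ingredient from the theory of linear programming. Here it is proved in Lemmas 4.2 and 4.3. Our aim has been simplicity, and we claim no speed advantage over modern cutting-plane methods.
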